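\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}
\allowdisplaybreaks

\begin{document}

\title{Zeroth-order Asynchronous Variance Reduction from Bandit Feedback:\\ The Optimal Complexity at Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Variance reduction gives zeroth-order methods the rate $O(1/T)$ on smooth nonconvex finite sums, but it evaluates each sample at several points. In a bandit problem this is impossible: the point is fixed first, a random sample arrives, and one value of finite precision comes back late. We determine the complexity of this problem. For $n$ components, dimension $d$ (at least polylogarithmic) and delay $\tau$, finding an $\epsilon$-stationary point takes
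\[
\widetilde\Theta\Big(nd+\big(d\sqrt n+\min\{d\,n^{2/3},\ d^{1/2}n^{3/4}\}+\tau\big)L\Delta/\epsilon^2\Big)
\]
rounds. The upper bound is attained by an asynchronous coordinate-difference method (AsyBZOVR) that needs logarithmically many bits of precision. The lower bound holds for all adaptive randomized algorithms. It is false for exact real values: a sequential algorithm with infinite precision beats it by a polynomial factor. Its proof rests on a new bound on the linear dependences that an adaptive algorithm can create among queries that land on the same sample.
\end{abstract}

\section{Introduction}
Many learning problems provide function values but no derivatives. Bandit problems are a standard example. An advertiser deploys a parameter vector, a user arrives, and only the loss on that user is recorded. Feedback is slow, so many deployments are in progress at once and the optimization is asynchronous.

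Lian et al.\ \cite{lian} analyzed an asynchronous stochastic zeroth-order method (AsySZO) with rate $O(1/\sqrt T)$ for the squared gradient norm. Gu, Huo and Huang \cite{gu} added variance reduction (AsyDSZOVR) and obtained $O(1/T)$, up to a finite-difference bias. Later work on sequential methods \cite{liu,fang,ji} reduced the cost to $O(nd+d\sqrt n\,\epsilon^{-2})$ values. All these methods evaluate one sample at two or more points, so they cannot be run on the bandit problem above, although it is among the motivations of \cite{gu}. One-point estimators \cite{fkm} can be run, but they lose the rate $O(1/T)$. Waiting for every sample to arrive at every point keeps the rate, at a cost of about $nd$ values per step.

On the side of lower bounds, $\epsilon^{-2}$ gradients \cite{carmon} and $\epsilon^{-2}$ adaptive rounds \cite{adaptive} are necessary in high dimension. Peng, Tang and Jia \cite{peng} showed that finite sums need $\sqrt n\,\epsilon^{-2}$ component gradients. Xia and Yuan \cite{xia} showed that a single function needs $d\epsilon^{-2}$ values when $d\ge C\epsilon^{-2}\log(1/\epsilon)$. Arjevani et al.\ \cite{arjevani} studied convex finite sums with random, unlabeled gradients. These results do not measure the cost of having only one value per arriving sample.

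We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation}
where each $f_i$ is $L$-smooth and possibly nonconvex, and $f(0)-\inf f\le\Delta$. Put
\begin{equation}\label{eq:Lambda}
K=\frac{L\Delta}{\epsilon^2},\qquad
\Lambda=d\sqrt n+\min\{dn^{2/3},d^{1/2}n^{3/4}\}\asymp
\begin{cases}
d\,n^{2/3},& d\le n^{1/6},\\
d^{1/2}n^{3/4},& n^{1/6}\le d\le n^{1/2},\\
d\,n^{1/2},& d\ge n^{1/2}.
\end{cases}
\end{equation}
We prove that, with bandit feedback of finite precision and delay $\tau$, the complexity of (\ref{eq:problem}) is $nd+(\Lambda+\tau)K$ up to logarithmic factors. Thus the rate $O(1/T)$ survives bandit feedback. The feedback costs nothing when $d\ge\sqrt n$, and it has an unavoidable polynomial price when $d$ is polynomially smaller.

The main contribution is the lower bound. No argument that is valid for exact values can prove it, because exact values allow a polynomially faster algorithm (Proposition \ref{prop:exact}). That algorithm chooses a difference direction \emph{after} it sees the sample, by using ever smaller displacements. Lemma \ref{lem:tangle} shows that at finite precision no adaptive strategy gains more than logarithmic factors in this way. A similar contrast between finite and infinite universes occurs in adversarially robust sampling \cite{by}.

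Section \ref{sec:alg} describes the model and AsyBZOVR. Section \ref{sec:conv} proves its convergence rate, and Section \ref{sec:lower} proves the matching lower bound. Section \ref{sec:concl} concludes.

\section{Algorithms}\label{sec:alg}
Time is counted in rounds, and at most one query is issued per round. A query goes through three steps.
\begin{enumerate}
\item \textbf{Read:} The algorithm chooses any $x\in\R^d$, using its own randomness and the answers received so far.
\item \textbf{Compute:} A \emph{label} $i$ is drawn uniformly from $\{1,\dots,n\}$, independently of the past, and a value $\widehat f_i(x)$ is computed.
\item \textbf{Update:} The answer $(i,\widehat f_i(x))$ is delivered to the algorithm.
\end{enumerate}

\begin{assumption}[Bound of delay]\label{ass:delay}
The answer to the query of round $t$ is available by round $t+\tau+1$.
\end{assumption}
\begin{assumption}[Bound of error]\label{ass:prec}
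Every answer satisfies $|\widehat f_i(x)-f_i(x)|\le\delta:=2^{-b}\epsilon^2/L$.
\end{assumption}

Delays and errors are otherwise arbitrary. The quantity $\epsilon^2/L$ is the scale of the decrease in one gradient step, so $b$ counts the bits of precision beyond that scale. Table \ref{tab} compares the methods.

\begin{table}[ht]
\centering
\caption{Zeroth-order methods for (\ref{eq:problem}).}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
\textbf{Algorithm}&\textbf{Values per sample}&\textbf{Delays}&\textbf{Rate or complexity}\\\hline
AsySZO \cite{lian}&at least 2&Yes&$O(1/\sqrt T)$\\
AsyDSZOVR \cite{gu}&at least 4&Yes&$O(1/T)$\\
Zeroth-order SPIDER \cite{fang,ji}&at least 4&No&$O(nd+d\sqrt nK)$\\
AsyBZOVR (Theorem \ref{thm:upper})&1&Yes&$\widetilde O(nd+(\Lambda+\tau)K)$\\
Any algorithm (Theorem \ref{thm:lower})&1&Yes&$\widetilde\Omega(nd+(\Lambda+\tau)K)$\\\hline
\end{tabular}
\end{table}

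\subsection{Brief Review of AsyDSZOVR}
The outer loop of AsyDSZOVR computes all coordinate differences of all components at a snapshot $y$. The inner loop estimates $\nabla f(x)-\nabla f(y)$ at the current point $x$. For a sampled component $i$ and coordinate $j$, it evaluates $f_i$ at two points near $x$ and two points near $y$. The variance is small because all four values belong to the same $f_i$. With bandit feedback, this happens only by chance.

\subsection{AsyBZOVR}
AsyBZOVR relies on such chance collisions. To \emph{probe} a point at rate $p\le1/2$, query it a Poisson number of times with mean $-n\log(1-p)\le2np$. Each label is then seen independently with probability $p$. Different probes are independent, even if their points coincide.

A \emph{stencil} is a combination $S_i=\sum_kc_kf_i(z_k)$ of values at points probed at rates $p_k$. Let $I$ be the set of labels seen in all these probes, and let $q=\prod_kp_k$. We estimate the mean of the stencil by $\widehat S=(nq)^{-1}\sum_{i\in I}S_i$. In the absence of errors,
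\begin{equation}\label{eq:stencil}
\E\widehat S=\frac1n\sum_iS_i,\qquad \operatorname{Var}\widehat S\le\frac1{n^2q}\sum_iS_i^2 .
\end{equation}

Let $\|x-y\|\le r$, $1\le\rho\le\sqrt n/4$ and $\mu=(nd)^{-1/2}$. The routine $\mathrm{Diff}(x,y,r,\rho)$ estimates $\nabla f(x)-\nabla f(y)$. It probes $x$ and $y$ once each at rate $p_0$, shares these two probes among all coordinates, and probes every other point at rate $p_1$. It uses whichever of the following rules has the smaller expected cost.
\begin{enumerate}
\item \textbf{Four-point rule.} Take $p_0=\min\{1/2,(d\rho/\sqrt n)^{1/2}\}$ and $p_1=\rho/(p_0\sqrt n)$. Coordinate $j$ of the output is the estimate of the stencil
\[
A_{ij}=\frac{f_i(x+\mu re_j)-f_i(x)-f_i(y+\mu re_j)+f_i(y)}{\mu r}.
\]
\item \textbf{Three-point rule.} Take $p_1=(\rho^2/n)^{1/3}$ and $p_0=dp_1$. This rule is available only if $p_0\le1/2$. For $c\in\{x,y\}$ and $z_\pm=x\pm re_j$, use the stencils
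\[
B_i(z,c)=f_i(z)-f_i(c)-\mu^{-1}\big(f_i(c+\mu(z-c))-f_i(c)\big).
\]
Coordinate $j$ of the output is $\frac1{2r}\sum_\pm\pm\big(\widehat B(z_\pm,y)-\widehat B(z_\pm,x)\big)$.
\end{enumerate}

Algorithm \ref{alg} combines this routine with the nested reference points of \cite{snvrg} and the normalized steps of \cite{fang}. Let $\kappa=\lceil\log_2(2n)\rceil$, and let $m$ be the largest power of two not exceeding $\max\{1,\sqrt n/(4\kappa)\}$. All query points of a step are fixed when the step begins. Workers can therefore run them in any order, and each step waits at most $\tau$ rounds for its last answer.

\begin{algorithm}[ht]
\caption{Asynchronous Bandit Zeroth-order Optimization with Variance Reduction (AsyBZOVR)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Step size $\gamma$ and number of steps $T$.
\STATE $x_0\leftarrow0$.
\FOR{$t=0,\dots,T-1$}
\IF{$m$ divides $t$}
\STATE Query each of $x_t,\ x_t+\mu\gamma e_1,\dots,x_t+\mu\gamma e_d$ exactly $\lceil n\log(100n(d+1)T)\rceil$ times. Abort if a label is missing at one of them.
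\STATE Let $g_t$ be the resulting forward-difference gradient of $f$.
\ELSE
\STATE Let $\ell$ be the largest power of two dividing $t$.
\STATE $g_t\leftarrow g_{t-\ell}+\mathrm{Diff}(x_t,x_{t-\ell},\ell\gamma,\ell\kappa)$.
\ENDIF
\STATE $x_{t+1}\leftarrow x_t-\gamma g_t/\|g_t\|$, with $0/0=0$.
\ENDFOR
\RETURN a uniformly random one of $x_0,\dots,x_{T-1}$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
We first fix the function class, the goal and the notation.
\begin{enumerate}
\item \textbf{Function class.} A function is $L$-smooth if its gradient is $L$-Lipschitz.
\begin{assumption}\label{ass:smooth}
Every $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.
\end{assumption}
\item \textbf{Goal.} An algorithm \emph{solves} (\ref{eq:problem}) in $Q$ rounds if, whenever Assumptions \ref{ass:delay}--\ref{ass:smooth} hold, it stops within $Q$ rounds and returns $x$ with $\|\nabla f(x)\|\le\epsilon$ with probability at least $2/3$.
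\item \textbf{Notation.} The letter $C$ denotes large absolute constants, which may change from line to line. Let $\lambda=b+\log(nd(\tau+1)K)$. We write $X\lesssim Y$ for $X\le C\lambda^CY$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide the same factors. Throughout, $K\ge C$ and $b\ge C\log(2nd)$.
\end{enumerate}
Lemma \ref{lem:diff} bounds the error and the cost of $\mathrm{Diff}$, and Theorem \ref{thm:upper} follows from it. Proposition \ref{prop:exact} shows what changes with infinite precision.

\begin{lemma}\label{lem:diff}
Suppose $\delta\le Lr^2/(nd^{3/2})$. The output $v$ of $\mathrm{Diff}(x,y,r,\rho)$ satisfies
\[
\E\|v-\nabla f(x)+\nabla f(y)\|\le CLr/\rho,
\]
and the expected number of queries is at most $C\rho\Lambda$.
\end{lemma}
\begin{proof}
The weights in a stencil estimate have expected sum one. Hence the errors change $v$ by at most $Cd\delta/(\mu r)\le CLr/\sqrt n$ in expected norm, and we may assume exact values.

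For the four-point rule, the vector $A_i=(A_{ij})_j$ is within $L\mu r\sqrt d=Lr/\sqrt n$ of $\nabla f_i(x)-\nabla f_i(y)$. In particular $\|A_i\|\le2Lr$. Since $p_0^2p_1^2=\rho^2/n$, (\ref{eq:stencil}) bounds the total variance by $4L^2r^2/\rho^2$. The expected cost is
\begin{equation}\label{eq:cost4}
O(np_0+ndp_1)=O\big(\min\{n,(d\rho)^{1/2}n^{3/4}\}+\rho d\sqrt n\big).
\end{equation}

For the three-point rule, let $\bar B_i(z,c)=f_i(z)-f_i(c)-\langle\nabla f_i(c),z-c\rangle$. Since $\|z-c\|\le2r$, we have $|\bar B_i|\le2Lr^2$ and $|B_i-\bar B_i|\le2\mu Lr^2$. The function $\bar B_i(z,y)-\bar B_i(z,x)$ is affine in $z$ with gradient $\nabla f_i(x)-\nabla f_i(y)$. So the bias has norm at most $4Lr/\sqrt n$. Since $p_0p_1^2=d\rho^2/n$, each coordinate has variance at most $64L^2r^2/(d\rho^2)$. The expected cost is $O(dn^{2/3}\rho^{2/3})$.

If the three-point rule is unavailable, then $n<2dn^{2/3}\rho^{2/3}$, and (\ref{eq:cost4}) is already $O(\rho\Lambda)$.
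\end{proof}

\begin{theorem}\label{thm:upper}
Let $\gamma=\epsilon/(CL)$ and $T=\lceil20\Delta/(\gamma\epsilon)\rceil$. AsyBZOVR, cut off at a fixed budget, solves (\ref{eq:problem}) in $O(\lambda nd+(\lambda^2\Lambda+\tau)K)$ rounds.
\end{theorem}
\begin{proof}
The algorithm aborts with probability at most $0.01$. For the analysis, supply any missing values for free.

The condition on $b$ makes Lemma \ref{lem:diff} applicable to every call. The vector $g_t$ is a snapshot gradient, whose error is at most $CL\gamma$, plus at most $\kappa$ outputs of $\mathrm{Diff}$, each with expected error at most $CL\gamma/\kappa$. Hence $\E\|g_t-\nabla f(x_t)\|\le CL\gamma$. By smoothness,
\[
f(x_{t+1})\le f(x_t)-\gamma\|\nabla f(x_t)\|+2\gamma\|g_t-\nabla f(x_t)\|+L\gamma^2/2 .
\]
Summing gives $\frac1T\sum_t\E\|\nabla f(x_t)\|\le\Delta/(\gamma T)+CL\gamma\le\epsilon/10$. So the output fails with probability at most $0.1$.

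Each of the at most $\kappa$ values of $\ell$ occurs at most $T/\ell$ times, at expected cost $C\ell\kappa\Lambda$. The snapshots cost $O((1+T/m)\lambda nd)$, where $1/m\le8\kappa/\sqrt n$. Waiting costs at most $\tau T$, and $T=O(K)$. Cutting the run off at ten times the resulting bound adds at most $0.1$ to the failure probability.
\end{proof}

\begin{proposition}\label{prop:exact}
With exact values and $\tau=0$, problem (\ref{eq:problem}) can be solved in $nd+(d\sqrt n+d^{1/4}n^{3/4})K$ rounds, up to factors polylogarithmic in $ndK$.
\end{proposition}
\begin{proof}
We only change $\mathrm{Diff}$. If $\rho\ge\sqrt n/d$, then (\ref{eq:cost4}) is $O(\rho d\sqrt n)$. Otherwise put $q=(d\rho^2/n)^{1/4}\le1$ and give every label $i$ an independent uniform coordinate $j_i$.

For each $c\in\{x,y\}$, make $\mathrm{Poisson}(nq)$ queries, starting at $c$. When the $s$-th query shows label $i$, move the query point by $\eta^se_{j_i}$. Every later point then differs from the $s$-th by $\eta^s(e_{j_i}+O(\eta))$. If $i$ appears again, the difference of its two values, divided by $\eta^s$, equals $\partial_{j_i}f_i(c)+O(\eta(L+\|\nabla f_i(c)\|))$. The first snapshot and smoothness give a known bound on $\|\nabla f_i(c)\|$, so $\eta$ can be chosen to make this error as small as we wish.

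Each label appears at least twice in both batches, independently, with a known probability $q'\asymp q^4$. Sum $\frac d{nq'}(\partial_{j_i}f_i(x)-\partial_{j_i}f_i(y))e_{j_i}$ over these labels. The result is unbiased and has variance at most $dL^2r^2/(nq')=O(L^2r^2/\rho^2)$. Its expected cost is $2nq\le2\rho d^{1/4}n^{3/4}$.
\end{proof}

At $d=n^{1/3}$, this is $n^{5/6}$ queries per step, whereas $\Lambda\asymp n^{11/12}$.

\section{Lower Bound Analysis}\label{sec:lower}
We now show that Theorem \ref{thm:upper} is optimal when $d\ge C\lambda^2$. We use the following conventions.
\begin{enumerate}
\item \textbf{Reductions.} We build random instances in dimension at most $2d$. This suffices, because unused coordinates can be added and halving $d$ changes the bound by a constant factor. We may assume $Q\le e^\lambda$. Every delay equals $\tau$.
\item \textbf{Scaling.} An instance with smoothness $L_0$, gap bound $\Delta_0\ge1$ and target $\epsilon_0$ can be rescaled to $(L,\Delta,\epsilon)$ whenever $L_0\Delta_0/\epsilon_0^2\le K$. Values are then multiplied by $\epsilon^2L_0/(L\epsilon_0^2)\le K\epsilon^2/L$. Before rescaling, our errors are independent $N(0,\sigma^2)$ variables with $\sigma=e^{-C\lambda}$. Truncating them to satisfy Assumption \ref{ass:prec} changes the run with probability at most $0.01$.
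\item \textbf{Bumps.} Fix a smooth $\psi$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $\psi'<0$ in between. In any dimension, let $a(v)=\psi(\|v\|)$. Let $H$ be the Huber function, defined by $H(0)=0$ and $\nabla H(v)=v/\max\{1,\|v\|\}$.
\item \textbf{Sites.} Let $2\le G\le K$ be a power of two. For $k\le G$, \emph{site} $k$ has center $o_k=4(k-1)e_1\in\R^d$ and an independent secret $\theta_k\sim N(0,I/d)$. With probability at least $0.99$, all $\|\theta_k\|\le2$. Define
\[
s(w)=-\sum_ka(w-o_k)\langle\theta_k,w-o_k\rangle,\qquad U_k(w)=a\big(8(C_1(w-o_k)-\theta_k)\big),
\]
where the constant $C_1$ is at least $1+\sup\|\nabla s\|$ whenever all $\|\theta_k\|\le2$. A query \emph{hits} site $k$ if $U_k(w)>0$. A hit locates $\theta_k$ to within $1/4$.
\end{enumerate}
Lemma \ref{lem:chain} forces the algorithm to hit every site. Lemma \ref{lem:post} reduces the cost of a hit to a determinant. Lemmas \ref{lem:tangle} and \ref{lem:site} bound this determinant, and Theorem \ref{thm:lower} combines the results.

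\subsection{A Long Chain in Low Dimension}
The first two regimes of (\ref{eq:Lambda}) matter only when $K$ is at least of order $d$, so we cannot spend a new coordinate on each site as the chain of \cite{carmon} does. We nest hidden valleys instead. Hidden paths are a classical tool in low dimension \cite{vavasis,bm}; see also \cite{fixed}. A different recursive nesting appears in \cite{xia}.

\begin{lemma}\label{lem:chain}
There is a function $F$ of $w\in\R^d$ and $O(\lambda\log\lambda)$ further variables, built from the secrets and from independent random \emph{keys}, with the following properties.
\begin{enumerate}
\item[(a)] $F=C_0s(w)+F_0$, where $C_0$ is a constant and $F_0$ depends on the secrets only through the numbers $U_k(w)$.
\item[(b)] If all $\|\theta_k\|\le2$, then $F$ has smoothness $\lesssim1$, and $F(0)-\inf F\lesssim G$.
\item[(c)] Fix secrets with all $\|\theta_k\|\le2$. Let the answers be values of $F+\xi_i$ plus errors, where the functions $\xi_i$ and the errors are independent of the keys. Except with probability $0.01$, an output with $\|\nabla F\|<1$ implies that every site was hit and that $Q\ge G(\tau+1)$.
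\end{enumerate}
\end{lemma}
\begin{proof}
Fix a large constant $A$. A \emph{family} of scale $W\ge1$ and smoothness $S\ge1$ is a sequence of triples $(P_k,Y_k,U_k)$ of functions on a common space such that:
\begin{enumerate}
\item[(F1)] $P_k$, $Y_k$ and $WU_k$ are $S$-smooth, $P_k\ge0$ and $0\le U_k\le1$. The quantities $P_1(0)$, $|P_{k+1}-P_k|$ and $|Y_k|$ are at most $AW$.
\item[(F2)] $U_k=1$ at every point where $\|\nabla(P_k+Y_k)+\beta W\nabla U_k\|<1$ for some $|\beta|\le1$.
\end{enumerate}
The sites form a family with $W=2$ and $S=O(1)$: take $P_k=C_0(C_1H(w-o_k)+s(w)+4)$ and $Y_k=0$. Indeed, $\nabla P_k=C_0(C_1(w-o_k)-\theta_k)$ on the unit ball around $o_k$, and $\|\nabla P_k\|\ge C_0$ outside it. So $U_k<1$ implies $\|\nabla P_k\|\ge C_0/8$, which gives (F2) for large $C_0$.

\emph{Step 1: grouping.} Split a family into consecutive groups of $B$ members, where $2\le B\le W$. We turn each group into one member $(P',Y',U')$ of a new family. Write $w$ for all old variables. All groups share new variables $(y,z,t)\in\R^r\times\R^r\times\R$, where $r=\lceil C\lambda\rceil$. The actual new coordinates are $\frac W8(y,z,t)$.

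Number the members of a group $1,\dots,B$. Give member $k$ independent keys $\alpha_k,\zeta_k$, uniform in the ball of radius $8$ in $\R^r$. Put $\zeta_0=0$ and $T=100B$. Choose the following smooth functions, with first and second derivatives bounded by constants.
\begin{itemize}
\item A partition of unity $\pi_1,\dots,\pi_B$ on $\R$ that passes from $\pi_k=1$ to $\pi_{k+1}=1$ during $[10k+3,10k+7]$ and is constant elsewhere.
\item A path $\zeta(t)$ that moves along the segment from $\zeta_{k-1}$ to $\zeta_k$ during $[10k-1,10k+1]$ and is constant elsewhere.
\item A nondecreasing $h$ with $1\le h\le3T$ and $h(t)=2t+4$ on $[0,T+1]$.
\end{itemize}
Let $\eta(u)=\psi(3-2u)$, which is $0$ for $u\le1/2$ and $1$ for $u\ge1$. Define
\begin{gather*}
\omega=1-\sum_k\psi(|t-10k|)\big(1-a(y-\alpha_k)\big),\qquad \Gamma=a(z-\zeta(t))\,\omega,\\
E=H(t-T)+h(t)\big(1-\eta(\Gamma)\big).
\end{gather*}
Thus $E$ has a valley along $\zeta(t)$. A wall blocks the valley near $t=10k$ unless $y$ is close to $\alpha_k$. With $\Gamma_1=1$, $\Gamma_k=\eta(2\Gamma)$ for $k\ge2$, and a large constant $M$, set
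\begin{align*}
P'&=\sum_k\pi_kP_k+\tfrac W8\big(H(y)+H(z)\big)+MWH(t-T),\\
Y'&=\sum_k\pi_k\Gamma_k\Big[Y_k+\tfrac W8\big(H(y-U_k\alpha_k)-H(y)\big)\Big]+MWh(t)\big(1-\eta(\Gamma)\big),\\
U'&=\psi(4E/T),\qquad W'=MWT/(8\|\psi'\|_\infty).
\end{align*}
Note that
\begin{equation}\label{eq:slope}
H'(t-T)+h'(t)\ge1\quad\text{for }t\ge0 .
\end{equation}
If $U'>0$, then $E<T/2$, and so $t>10B+2$. Moreover $\Gamma>0$, since otherwise (\ref{eq:slope}) would give $E\ge T$.

\emph{Step 2: the new family satisfies (F1).} The square bracket is at most $(A+1)W$ in absolute value. Hence $|Y'|$ and the first group's $P'(0)$ are at most $4MWT\le AW'$. The functions $P'$ of adjacent groups differ by at most $ABW\le AW'$.

An $S$-smooth function bounded by $O(W)$ has gradient $O(\sqrt{SW})$. Apply this to $Y_k$, $WU_k$ and $P_{k+1}-P_k$. In actual coordinates, $\pi_k$ and $\Gamma_k$ have gradients $O(1/W)$ and Hessians $O(1/W^2)$. At most two $\pi_k$ are nonzero at any point. The product and chain rules therefore show that both sums over $k$ are $O(S)$-smooth. The remaining terms, and $W'U'$, are $O(B/W)$-smooth. So the new smoothness is at most $CS$.

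\emph{Step 3: the new family satisfies (F2).} Write $P'+Y'=R+MWE$. Then
\[
\nabla(P'+Y')+\beta W'\nabla U'=\nabla R+M'W\nabla E\quad\text{for some }M'\ge M/2.
\]
Suppose this vector has norm less than $1$ in actual coordinates. Its components with respect to $y,z,t$ then have norm less than $W/8$. Also $|\partial_tR|+\|\nabla_zR\|\le CW$ with $C$ independent of $M$. Hence
\begin{equation}\label{eq:small}
|\partial_tE|+\|\nabla_zE\|\le C/M .
\end{equation}

If $t\le0$, then $\nabla_zR=\frac W8\nabla H(z)$ and $\nabla_zE$ are nonnegative multiples of $z$. This forces $\|z\|<1$, so $\partial_tE=-1$, contradicting (\ref{eq:small}). Thus $t>0$. If $\Gamma\le1/2$, then (\ref{eq:slope}) contradicts (\ref{eq:small}). Thus $\Gamma>1/2$, and every $\Gamma_k$ equals $1$ near the point.

Suppose $|t-10k|<2$ for some $k$. Then $\pi_k=1$, and the $w$-component has the form in (F2) for member $k$, because $\|\alpha_k\|\le8$. So $U_k=1$. Now $\nabla_yR=\frac W8\nabla H(y-\alpha_k)$ and $\nabla_yE$ are nonnegative multiples of $y-\alpha_k$, which forces $\|y-\alpha_k\|<1$. Whether or not such a $k$ exists, we conclude that $\omega=1$ and $\nabla\omega=0$.

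Put $u=\eta(a(z-\zeta(t)))$. Then
\[
\partial_tE+\langle\zeta'(t),\nabla_zE\rangle=H'(t-T)+h'(t)(1-u),
\]
and the left side is $O(1/M)$. The gradient of $\eta\circ a$ is bounded away from zero where its value lies in $[0.1,0.9]$, so (\ref{eq:small}) excludes this range for $u$. If $u<0.1$ or $t\ge T+1$, the right side is at least $0.8$. If $u>0.9$ and $t\le T-1$, it is at most $-0.8$. Hence $u>0.9$ and $|t-T|<1$. This gives $E\le\frac12+0.1(2T+6)\le T/4$, that is, $U'=1$.

\emph{Step 4: iteration.} Group with $B=2,2,4,16,256,\dots$, decreasing the last value if needed, until one member $(P,Y,U)$ remains. Since $BW\le W'\le CBW$, the condition $B\le W$ always holds. There are $O(\log\lambda)$ levels, so finally $S\lesssim1$ and $W\lesssim G$. Put $F=P+Y$. Part (b) follows from (F1), and part (a) from $\sum_k\pi_k=1$. By (F2), $\|\nabla F\|<1$ implies $U=1$.

\emph{Step 5: proof of (c).} Fix $j<G$. Call a key \emph{open} if its member covers only sites numbered at most $j$. At each level, one member $k$ of one group covers site $j+1$. Call a point \emph{lucky} if, at some level, either $\|y-\alpha_k\|<2$, or $t\ge10k+1$ and $\|z-\zeta(t)\|<2$. In the second case $\zeta(t)$ puts weight at least $1/2$ on a key that is not open. By comparing volumes, a point that depends only on open keys is lucky with probability at most $C\lambda2^{-r}$.

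Consider a point that is not lucky. In each of these groups, $a(y-\alpha_k)=0$, and $\Gamma=0$ if $t\ge10k-1$. For smaller $t$, $\Gamma$ is determined by open keys. Hence $U'=0$ for this group, and members after $k$ contribute nothing to $Y'$. Descending through the levels, we find that $U=0$ and that $F$ is given by a formula $F^j$ whose only dependence on the keys is through the open keys and the first-level term $U_{j+1}(w)\alpha_{j+1}$. Put $F^G=F$.

Now run the algorithm with $F^j$ in place of $F$, starting from $j=0$. Increase $j$ by one on the first delivery of an answer to a query that was issued under the current $j$ and hit site $j+1$. Fix all randomness other than the keys. The event that the counter equals $j$ in a given round, and the point chosen on that event, depend only on the keys open for $j$. By a union bound, no query or output is lucky, except with probability $0.01$. In that case the run coincides with the true run, and an output with $U=1$ requires $j=G$. Each increase of $j$ needs a hit and $\tau+1$ rounds.
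\end{proof}

\subsection{Information about One Site}
The components will be $f_i=F+\xi_i(w)$, where $\xi_i=\nu\sum_\varphi z_{i\varphi}\varphi$. Here $\varphi$ ranges over a finite dictionary of functions, $\nu>0$, and the $z_{i\varphi}$ are independent standard normals. Hiding a direction under large component noise follows \cite{peng}, and Gaussian noise matched to the signal is used in \cite{xia}.

Fix a site $k$ and write $\theta=\theta_k$ and $v=w-o_k$. Condition on the keys, the other secrets and the algorithm's randomness. Replace $U_k$ by $0$ in $F_0$; the queries are unchanged up to and including the first hit. By Lemma \ref{lem:chain}(a), each answer is now a known quantity plus
\[
s_\theta(v)+\xi_i+\text{error},\qquad s_\theta(v)=-C_0a(v)\langle\theta,v\rangle .
\]
Suppose label $i$ has been observed at $v^1,v^2,\dots$. Let $\Sigma_i$ be the covariance matrix of $\xi_i$ plus error at these points, regarded as fixed. Define matrices $J_i$ and $J=\sum_iJ_i$ by
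\begin{equation}\label{eq:J}
\theta^\top J_i\theta=\sup_{c\ne0}\frac{\big(\sum_jc_js_\theta(v^j)\big)^2}{c^\top\Sigma_ic}.
\end{equation}
The rank of $J_i$ is at most the number of these points with $\|v^j\|<2$. Say that $g=\sum_\varphi z_\varphi\varphi$ has \emph{cost} $\|z\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\Big(\sum_jc_jg(v^j)\Big)^2\le\nu^{-2}\operatorname{cost}(g)\;c^\top\Sigma_ic .
\end{equation}
In particular, $\theta^\top J_i\theta\le\nu^{-2}\operatorname{cost}(g)$ for every $g$ that agrees with $s_\theta$ at the points of label $i$.

\begin{lemma}\label{lem:post}
If $\det(I+J/d)\le2^d$, then, given the observations, $\theta$ lies in any specified ball of radius $1/4$ with probability at most $0.6^d$.
\end{lemma}
\begin{proof}
The labels are independent of the Gaussian variables, and each query is determined by earlier observations. So the likelihood is the same as for fixed query points. Integrating out the $z_{i\varphi}$ shows that the posterior of $\theta$ is Gaussian with precision $dI+J$. Its density is at most $(2d/2\pi)^{d/2}$. The ball has volume at most $4^{-d}(2\pi e/d)^{d/2}$, and $\sqrt{2e}/4<0.6$.
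\end{proof}

Large linear noise can be cancelled only by a near dependence among the points of one label. The next lemma is the central step. It shows that, outside one subspace of small dimension, such dependences are rare even for adaptive queries. Finite precision enters through the bound $\Omega$ on the coefficients.

Consider a process with boundedly many steps. At step $s$, the past determines a vector $v_s\in\R^d$ with $\|v_s\|\le\Omega$, whether it is \emph{marked}, and a number $\rho_s\le1/8$. The vector is then given to a random one of $n$ labels, and no label has conditional probability above $\rho_s$. Assume that $\sum_s\rho_s\le N$ and that each label receives at most $N$ vectors. Assume the same with $N_0\ge1$ in place of $N$ for the marked steps. Let $N\ge\log(3n)$ and $\Omega\ge\max\{3,n,N\}$.

A label with vectors $u_1,u_2,\dots$ is \emph{tangled over} a subspace $V$ if there is $c$ with
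\[
\|c\|\le\Omega,\qquad\Big\|\sum_jc_ju_j\Big\|\le1,\qquad\dist(c_ju_j,V)>13\ \text{ for some marked }u_j .
\]

\begin{lemma}\label{lem:tangle}
Fix a set $\mathcal P$ of labels and $d_0>0$. With probability at least $1-1/\Omega$, there is a subspace of dimension at most $d_0$ over which at most $CN^2(N_0|\mathcal P|/d_0+d)\log\Omega$ labels of $\mathcal P$ are tangled.
\end{lemma}
\begin{proof}
Only labels of $\mathcal P$ are considered. Round all vectors to a $1/(N\Omega)$-net $\mathcal N$ of the ball, with $\log|\mathcal N|\le Cd\log\Omega$. A tangled label then satisfies the definition with $2$ and $12$ in place of $1$ and $13$. Let $r_*=\lceil CN\rceil$.

\emph{Step 1: two growing subspaces.} We maintain subspaces $V$ and $V'$, both initially zero. When a label receives a marked vector $u$, it gets a \emph{token} $(u,V^\circ)$, where $V^\circ$ is the current $V$. For $Z\subset\mathcal N$, say that:
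\begin{itemize}
\item $Z$ \emph{catches a list} $(u_j)$ over $V$ if some $x=\sum_jc_ju_j$ with $\|c\|\le\Omega$ has $\dist(x,\spn Z)\le2$ and $\dist(x,V)>4$;
\item $Z$ \emph{catches a token} $(u,V^\circ)$ over $V'$ if some $|c|\le\Omega$ has $\dist(cu,V^\circ+\spn Z)\le6$ and $\dist(cu,V^\circ+V')>12$.
\end{itemize}
Put
\[
T_1=2r_*N|\mathcal P|\log(1+\Omega^4)/d_0,\qquad T_2=T_1N_0/N .
\]
Before each step, while some $Z$ with $|Z|\le r_*$ catches the current lists of more than $T_1$ labels, add $\spn Z$ to $V$. Likewise, while such a $Z$ catches more than $T_2$ tokens, add $\spn Z$ to $V'$.

Give a list the potential $\log\det(I+\Omega^2\mathcal G)$, where $\mathcal G$ is the Gram matrix of its projections onto $V^\perp$. A new vector raises this by at most $\log(1+\Omega^4)$. Enlarging $V$ decreases $\mathcal G$ in the semidefinite order. If the added $Z$ catches the list, the quadratic form of $I+\Omega^2\mathcal G$ at $c/\Omega$ falls by a factor of at least $17/5>e$, so the potential falls by at least $1$. Hence there are at most $N|\mathcal P|\log(1+\Omega^4)/T_1$ additions, and $\dim V\le d_0/2$.

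There are at most $N_0|\mathcal P|$ tokens. The same argument with the potential $\log(1+\Omega^2\dist(u,V^\circ+V')^2)$, and the ratio $145/37>e$, gives $\dim V'\le d_0/2$.

\emph{Step 2: labels that a future set would tangle.} After a step, call a label \emph{$Z$-critical} if it has a marked vector $u_j$, with token $(u_j,V^\circ)$ and set $X$ of later vectors, such that one of the following holds:
\begin{enumerate}
\item[(i)] $\{u_j\}\cup X\cup Z$ catches $(u_1,\dots,u_{j-1})$ over $V^\circ$;
\item[(ii)] $X\ne\emptyset$, and $X\cup Z$ catches the token over the current $V'$.
\end{enumerate}
A label that ends up tangled over $V+V'$ is $\emptyset$-critical. Indeed, if $\sum_{l<j}c_lu_l$ is farther than $4$ from $V^\circ$, then (i) holds. Otherwise $c_ju_j$ is within $6$ of $V^\circ+\spn X$, and (ii) holds.

Let $\mathcal A_s(Z)$ be the set of labels that have been $Z$-critical at some time up to step $s$. It increases with $s$ and with $Z$. Let $|Z|<r_*$. Enlarging $V'$ creates no critical labels, so a label can enter $\mathcal A_s(Z)$ only by receiving $v_s$. In that case one of three things is true:
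\begin{itemize}
\item it belongs to $\mathcal A_{s-1}(Z\cup\{v_s\})$;
\item $v_s$ is marked, and $Z\cup\{v_s\}$ catches its previous list;
\item $Z\cup\{v_s\}$ catches one of its previous tokens.
\end{itemize}
So the conditional probability of an entry at step $s$ is at most
\begin{equation}\label{eq:entry}
\rho_s\Big(|\mathcal A_{s-1}(Z\cup\{v_s\})|-|\mathcal A_{s-1}(Z)|+T_1\mathbf 1_{\{v_s\text{ marked}\}}+T_2\Big).
\end{equation}

\emph{Step 3: a recursion.} Cut the steps greedily into at most $9N$ consecutive blocks, each with $\sum\rho_s\le1/4$. For indicators $X_s$ with conditional means $q_s$, the process $\exp(\sum X_s-2\sum q_s)$ is a supermartingale. Take a union bound over the blocks and all $Z$ with $|Z|<r_*$. With probability at least $1-1/\Omega$, the number of entries in each block is at most twice the sum of (\ref{eq:entry}) plus $\Xi=CNd\log\Omega$.

Let $x_{k,r}$ be the maximum of $|\mathcal A(Z)|$ over $|Z|\le r$ at the end of block $k$. Let $m_k$ be the sum of $\rho_s$ over the marked steps of that block. For $r<r_*$ we obtain
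\[
x_{k,r}\le\tfrac12x_{k-1,r}+\tfrac12x_{k,r+1}+y_k,\qquad y_k=2m_kT_1+T_2+\Xi .
\]
Also $x_{0,r}=0$ and $x_{k,r_*}\le n$. Induction, upward in $k$ and downward in $r$, gives
\[
x_{k,r}\le2\sum_{l\le k}y_l+n\,2^k(2/3)^{r_*-r}.
\]
For $r=0$, the last term is at most $1$ by the choice of $r_*$. So at most $C(N_0T_1+NT_2+N\Xi)$ labels are tangled over $V+V'$, which is the stated bound.
\end{proof}

We now choose the noise. Assume $d\le\sqrt n$ and put
\[
p=\min\{dn^{-1/3},d^{1/2}n^{-1/4}\}\le1,\qquad m=\lceil np\rceil .
\]
Let $D$ be the power of two in $[\sqrt d/p,\,2\sqrt d/p)$, so $D\le2n^{1/3}$. For each power of two $1\le\ell\le D$ and each $o\in\ell\mathbb Ze_1$ with $0\le o_1\le4G+\ell$, write $u=(w-o)/\ell$. The dictionary contains the functions
\begin{equation}\label{eq:dict}
\ell^2a(u),\quad\ell^2a(u)u_1,\quad\ell^2a(u)\|u\|^2,\quad\ell^2a(u)u_j/\sqrt d\quad(1\le j\le d).
\end{equation}
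Relative to site $k$, the \emph{class} of a query is the largest power of two not exceeding $\min\{D,\max\{1,|v_1|\}\}$, where $v_1$ is the first coordinate of $v$. The site is \emph{light} if, for every $\ell<D$, at most $\ell m$ queries have class $\ell$.

\begin{lemma}\label{lem:site}
There is a choice $\nu=C\lambda^C$ for which the following holds whenever $n\ge\nu^2$. Stop the run before the first query that would make site $k$ not light. Then $\det(I+J/d)\le2^d$ with probability at least $0.97$.
\end{lemma}
\begin{proof}
The factors hidden by $\lesssim$ in this proof do not depend on $\nu$.

\emph{Step 1: patterns.} For each class $\ell<D$, draw in advance a list of $2\ell m$ independent uniform labels, and let the queries of that class use it in order. Let $\ell_1\le\ell_2\le\cdots$ be the classes of the list entries equal to $i$, padded with $D$. Only labels with $\ell_1=1$ can have $J_i\ne0$. Partition them into sets $\mathcal P$ according to the \emph{pattern} $(\ell_2,\ell_3,\ell_4)$. Counting tuples of entries gives
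\begin{equation}\label{eq:pattern}
\E|\mathcal P|\le Cnp\prod_{j=2}^4\min\{1,\ell_jp\}.
\end{equation}
With probability at least $0.99$, every label occurs at most $C\lambda(1+\ell p)$ times in list $\ell$, for all $\ell$. We work on this event. Then each $J_i$ has rank at most $C\lambda$, so its trace on any subspace is $\lesssim$ its operator norm there. Below, $\|\theta\|=1$.

\emph{Step 2: cheap functions.} For $32\le\rho\le D$, take the scale $\ell\in(\rho/8,\rho/4]$ and the center $o$ nearest to $o_k$. The function $\chi_\rho=a((w-o)/\ell)$ equals $1$ for $\|v\|\le2$ and $0$ for $\|v\|\ge\rho$. Expanding around $o$ gives
\begin{equation}\label{eq:poly}
\operatorname{cost}\Big(\chi_\rho\cdot\big(\beta_0+\beta_1v_1+\beta_2\|v\|^2+\langle g,v\rangle\big)\Big)\le C\Big(\frac{\beta_0^2}{\rho^4}+\frac{\beta_1^2}{\rho^2}+\beta_2^2+\frac{d\|g\|^2}{\rho^2}\Big).
\end{equation}
If the polynomial agrees with $s_\theta$ at the observed points of norm less than $\rho$, the product agrees with $s_\theta$ at all observed points. The function $s_\theta$ itself has cost at most $Cd$, so
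\begin{equation}\label{eq:crude}
\nu^2\|J_i\|\le Cd .
\end{equation}

\emph{Step 3: a bound from the pattern.} We claim that
\begin{equation}\label{eq:e}
\nu^2\tr J_i\lesssim e_{\mathcal P}:=(\ell_2\ell_3)^{-2}+d\,\ell_4^{-2}\,\mathbf 1_{\{\ell_2<32\}} .
\end{equation}
We may assume that one observed point has norm below $2$. We may also assume that there are at least three points, by adding dummy points of class $D$.

If $\ell_2\ge32$, interpolate $s_\theta$ by $\beta_0+\beta_1v_1$ at the two points with the smallest $|v_1|$. Then $|\beta_0|\le C$ and $|\beta_1|\le C/\ell_2$, and (\ref{eq:poly}) with $\rho=\ell_3$ gives (\ref{eq:e}). If $\ell_4<32$, use (\ref{eq:crude}).

In the remaining case $\ell_2<32\le\ell_4$. Take the three points of smallest norm, and let $\bar r$ be the maximum of $1$ and their norms. Then $\bar r\ge\ell_3$. The longest side of their triangle has length at least $\bar r-2$ and contains the foot of the altitude from the third point. Let $\beta_2$ be the second divided difference of $s_\theta$ along this side, taken at its two ends and the foot, and let $\beta_2=0$ if the foot is an end. Since $s_\theta$ is $C$-smooth and $C$-Lipschitz, $|\beta_2|\le C/\bar r$.

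The function $s_\theta-\beta_2\|v\|^2$ is then $C$-Lipschitz on the ball of radius $\bar r$, and it agrees with an affine function at the two ends and the foot. Adding a slope along the altitude, we interpolate it at all three vertices by $\beta_0+\langle g,v\rangle$ with $|\beta_0|+\|g\|\le C$. Now (\ref{eq:poly}) with $\rho=\ell_4$ gives cost $C(\ell_3^{-2}+d\ell_4^{-2})$. This proves (\ref{eq:e}).

\emph{Step 4: few labels are tangled.} Condition on the multiplicities in each list and on all Gaussian variables. The sets $\mathcal P$ are now fixed, and each list is in uniformly random order. At most half of a list is used. So a query of class $j$ receives any given label with conditional probability at most $C\lambda(1+jp)/(jm)\le1/8$.

For each pattern and each power of two $\ell\in[32,D]$, apply Lemma \ref{lem:tangle} to the queries with $\|v\|<\ell$, marking those with $\|v\|<2$. Use
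\[
N=C\lambda^2(1+\ell p),\qquad N_0=C\lambda,\qquad\Omega=e^{C\lambda}\ge nD/\sigma,\qquad d_0=d/(C\lambda^5).
\]
There are $O(\lambda^4)$ applications, and all succeed with probability at least $0.99$. Let $V$ be the sum of the resulting subspaces. Then $\dim V\le d/(4\log(1+n))$, and the number of labels in $\mathcal P$ that are tangled over $V$ at scale $\ell$ is
\begin{equation}\label{eq:count}
\lesssim(1+\ell p)^2\big(|\mathcal P|/d+d\big).
\end{equation}

\emph{Step 5: a bound for untangled labels.} Suppose label $i$ is not tangled at scale $\ell$. In (\ref{eq:J}), normalize $c$ so that $c^\top\Sigma_ic=\nu^2\ell^2/(Cd)$, and put $c'_j=c_j\chi_\ell(v^j)$. Applying (\ref{eq:cs}) and (\ref{eq:poly}) to $\chi_\ell\langle g,v\rangle$ for all unit vectors $g$ gives $\|\sum_jc_j'v^j\|\le1$. The errors give $\Sigma_i\succeq\sigma^2I$, so $\|c'\|\le\Omega$. Hence $\dist(c_jv^j,V)\le13$ for each of the at most $C\lambda$ points with $\|v^j\|<2$. For $\theta\perp V$, this gives $|\sum_jc_js_\theta(v^j)|\le C\lambda$. Therefore
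\begin{equation}\label{eq:untangled}
\nu^2\tr(J_i|_{V^\perp})\lesssim d/\ell^2 .
\end{equation}

\emph{Step 6: summation.} Assign each label to the smallest scale $\ell$ at which it is tangled, or to $\ell=D$ if there is none. Since $(Dp)^2\ge d$, (\ref{eq:count}) bounds the number of labels assigned to each scale. By (\ref{eq:crude}), (\ref{eq:e}) and (\ref{eq:untangled}), each such label has $\nu^2\tr(J_i|_{V^\perp})\lesssim\min\{e_{\mathcal P},d/\ell^2\}$. Using $\ell p\le2\sqrt d$, we get
\[
\nu^2\tr(J|_{V^\perp})\lesssim\sum_{\mathcal P}\Big(\frac{|\mathcal P|}d+d\Big)\Big(e_{\mathcal P}+d\min\{e_{\mathcal P},p^2\}\Big).
\]
The second factor is at most $3d$. From (\ref{eq:pattern}) and $\ell_3\le\ell_4$,
\[
e_{\mathcal P}\,\E|\mathcal P|\le C(np^3+dnp^4),\qquad \min\{e_{\mathcal P},p^2\}\,\E|\mathcal P|\le Cnp^4 .
\]
For the second inequality, use $\E|\mathcal P|\le Cnp^2$ if $\ell_2<32$, and $\min\{e_{\mathcal P},p^2\}\le p/(\ell_2\ell_3)$ otherwise. By Markov's inequality and the choice of $p$, except with further probability $0.01$,
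\[
\nu^2\tr(J|_{V^\perp})\lesssim np^3/d+np^4+d^2\le3d^2 .
\]
Choose $\nu$ so that $\tr(J|_{V^\perp})\le d^2/4$ and, by (\ref{eq:crude}), $\|J\|\le nd$. Fischer's determinant inequality gives $\det(I+J/d)\le(1+n)^{\dim V}e^{d/4}\le e^{d/2}\le2^d$.
\end{proof}

\subsection{The Lower Bound}
\begin{theorem}\label{thm:lower}
Let $d\ge C\lambda^2$. Every randomized algorithm that solves (\ref{eq:problem}) in $Q$ rounds satisfies
\[
Q\gtrsim nd+(\Lambda+\tau)K .
\]
\end{theorem}
\begin{proof}
We treat the terms separately. Each random instance below, after rescaling, satisfies the assumptions and the stated norm bounds with probability at least $0.97$.

\emph{The term $nd+\tau$.} Take $f_i(w)=\frac12\|w\|^2-\langle\theta+\frac1{16}\sqrt{n/d}\,z_i,w\rangle$, with $\theta\sim N(0,I/d)$ and independent $z_i\sim N(0,I)$. The average noise vector has norm at most $1/8$, and the gap is at most $3$. An output with $\|\nabla f\|\le1/8$ is within $1/4$ of $\theta$. Lemma \ref{lem:post} applies with $s_\theta(w)=-\langle\theta,w\rangle$. Here $\|J_i\|\le256d/n$, and the rank of $J_i$ is at most the number of answers with label $i$. With at most $nd/512$ answers, $\tr J\le d^2/2$, so $\det(I+J/d)\le2^d$ and the algorithm fails. Hence $Q\ge nd/512+\tau$.

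\emph{The term $\tau K$.} If $K\le C\lambda^C$, this follows from the first bound. Otherwise take $f_i=F$ with $G\gtrsim K$ and apply Lemma \ref{lem:chain}.

\emph{The term $np\,K$, for $d\le\sqrt n$.} Take the dictionary (\ref{eq:dict}) and $\nu$ from Lemma \ref{lem:site}, and assume for now that $n\ge(C\nu\lambda)^6$. With probability at least $0.99$, all $z_{i\varphi}$ and all $n^{-1/2}\sum_iz_{i\varphi}$ are at most $C\lambda$ in absolute value. A point lies in $O(1)$ bumps of each scale. So each $\xi_i$ is $C\nu\lambda^2$-smooth, and the average $\bar\xi$ satisfies
\[
\|\nabla\bar\xi\|\le C\nu\lambda D/\sqrt n\le1/4,\qquad|\bar\xi|\le D .
\]
The instance has smoothness $\lesssim1$ and gap $\lesssim G+D$, and $\|\nabla f\|\le1/2$ implies $\|\nabla F\|<1$. If $K\le C\lambda^CD$, then $npK\lesssim nd$ and the first bound suffices. Otherwise we can take $G\gtrsim K$. By Lemma \ref{lem:chain}(c), all sites are hit with probability at least $0.6$.

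A query has class $\ell<D$ for at most $2\ell$ sites. Hence, if $Q\le Gm/(4\log_2D)$, at least half of the sites are light at the end of every run. The matrix $J$ increases with time, so Lemmas \ref{lem:post} and \ref{lem:site} give
\[
\Pr(\text{site $k$ is light and hit})\le0.03+Q\cdot0.6^d\le0.04 .
\]
Averaging over $k$, all sites are hit with probability at most $0.08$, a contradiction. So $Q\gtrsim npK=\min\{dn^{2/3},d^{1/2}n^{3/4}\}K$.

\emph{The term $d\sqrt nK$.} Take the dictionary $\sqrt{n/d}\,a(w-o_k)(w-o_k)_j$, for $k\le G$ and $j\le d$, with $\nu=1/(C\lambda)$. As above, each $\xi_i$ is $\sqrt n$-smooth, $\|\nabla\bar\xi\|\le1/4$ and $|\bar\xi|\le1$. If $K\le C\lambda^C\sqrt n$, the first bound suffices. Otherwise we can take $G\gtrsim K/\sqrt n$.

Now $\|J_i\|\le C\lambda^2d/n$. So $\tr J\le d^2/2$ as long as at most $m'=nd/(C\lambda^2)$ queries have $\|w-o_k\|<2$. If $Q\le Gm'/2$, this holds for at least half of the sites, and the same averaging argument gives a contradiction. So $Q\gtrsim d\sqrt nK$.

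Finally, if $d>\sqrt n$ or $n\le C\lambda^C$, then $\Lambda\lesssim d\sqrt n$. The last bound therefore covers the cases left out of the third.
\end{proof}

\begin{corollary}\label{cor:main}
Let $K\ge C$, $b\ge C\log(2nd)$ and $d\ge C\lambda^2$. The least number of rounds in which (\ref{eq:problem}) can be solved is $\widetilde\Theta(nd+(\Lambda+\tau)K)$, and AsyBZOVR attains it.
\end{corollary}

\begin{corollary}
Suppose in addition that $K\ge\sqrt n$, so that the term $nd$ is dominated. Then, up to logarithmic factors:
\begin{enumerate}
\item Asynchrony leaves the number of rounds unchanged if and only if $\tau\lesssim\Lambda$.
\item For such $\tau$, bandit feedback multiplies the cost $d\sqrt nK$ of zeroth-order SPIDER by $\max\{1,\min\{n^{1/6},n^{1/4}d^{-1/2}\}\}$.
\item For $d=n^{1/3}$ and $\tau=0$, logarithmic precision requires $n^{1/12}$ times as many queries as suffice with exact values.
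\end{enumerate}
\end{corollary}

\section{Conclusion}\label{sec:concl}
We determined the complexity of asynchronous zeroth-order optimization of smooth nonconvex finite sums when each random sample yields one value of finite precision. The rate $O(1/T)$ remains attainable, and the optimal cost per step is $dn^{2/3}$, $d^{1/2}n^{3/4}$ or $d\sqrt n$, according to the dimension. Delays up to this cost are free. A method that uses coordinate differences and does not adapt within a step is optimal among all adaptive algorithms.

We have not optimized the logarithmic factors in the lower bound, and they include powers of $b$. The exact trade-off when $b$ grows polynomially in $n$ remains open, as does the case of constant dimension.

\end{document}
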